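# Moving reduced spaces for receding horizon control of time-varying parabolic PDEs: a sharp dimension law for sampled inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a reduced model must be for receding horizon control (RHC) of linear parabolic equations whose coefficients are only bounded and measurable in time. Galerkin spaces that are fixed on each prediction window admit no dimension bound. For every $r$ there is an equation, with ellipticity and stabilizability constants independent of $r$, for which no such spaces of dimension $r$ give a stabilizing RHC.

We then let the spaces move. If the control has at most $q$ parameters per sampling interval, forward solves alone produce a model with relative defect $\varepsilon$ and order $o(\log(1/\varepsilon))$, uniformly in time. For second-order equations on bounded domains in $\mathbb R^d$, the order is at most $(1+o(1))(\kappa^{-1}\log(1/\varepsilon))^{d/(d+2)}$ with an explicit $\kappa$. For sample-and-hold inputs, this constant is optimal for approximating trajectories in the class of abstract parabolic systems. If the system is uniformly stabilizable by the admitted controls, the reduced RHC is exponentially stabilizing for small $\varepsilon$ and long horizons $N$. Its excess cost is $O(\varepsilon+\rho^N)$ with $\rho<1$, also for nonsmooth convex control costs. For unrestricted $L^2$ controls, quadratic costs and bounded actuators, order $O(\log^{d/2}(1/\varepsilon))$ suffices.

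## 1. Introduction

Receding horizon control builds a feedback by solving a finite-horizon problem at each sampling time and applying the first piece of its solution. For partial differential equations these problems are expensive, so the full-order model (FOM) is often replaced by a reduced-order model (ROM). One then needs to know that the FOM is still stabilized, and that the ROM is small.

Azmi, Kartmann and Volkwein [1] settle the first point for linear parabolic systems with bounded measurable coefficients. They refine a Galerkin space until an error estimator certifies a relaxed dynamic programming inequality, and prove that some finite dimension $r_k$ suffices at step $k$. They obtain no bound on $r_k$. Their refinement solves FOM optimal control problems, and their estimator contains factors exponential in the horizon.

We address the second point. Under the assumptions of [1], no bound on $r_k$ in terms of the constants of the problem is possible. For spaces that move with the equation, and finitely many control parameters per sampling interval, the error decays faster than any exponential in the dimension. This requires no regularity in time and no affine structure.

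### 1.1. Related works

Certified reduced RHC is also studied in [7, 10], and RHC with proper orthogonal decomposition for flow control in [2]. For autonomous analytic systems with finitely many continuous-time inputs or outputs, Gramian singular values decay at least like $e^{-c\sqrt r}$ [14, 17]. These proofs use analyticity in time.

Time-varying balanced truncation has error bounds in terms of the discarded singular values [11, 15]. Time-dependent bases are also among the remedies for slow Kolmogorov width decay; see [9]. We are not aware of an earlier sharp rate for such models under measurable coefficients.

Algorithm 1 below modifies the recursive low-rank Gramian method of Chahlaoui and Van Dooren [4] and the reduced-rank filter of Verlaan and Heemink [19]. We add an amplification and a clipping of singular values, which make the estimates uniform in the horizon for unstable systems. The dimension bound uses the volume estimate of attractor theory [18]. Products of singular values play a related role in superlinear Krylov convergence [13]. Theorem 2.5 is in the spirit of the elliptic examples of Babuška and Osborn [20], except that it must defeat spaces chosen with knowledge of the coefficient.

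### 1.2. Contributions

1. Galerkin RHC with time-independent spaces on each window admits no uniform dimension bound, even for stabilization alone (Theorem 2.5).
2. For controls with $q$ parameters per interval, we bound the dimension of moving spaces by $o(\log(1/\varepsilon))$, and give an explicit leading constant under Weyl asymptotics (Theorem 3.2). The bound involves neither the horizon nor the norms of the system operators.
3. For sample-and-hold inputs this constant is optimal for trajectory approximation in the abstract class, even among nonlinear models with continuous encoders (Theorem 3.3).
4. Under uniform stabilizability, we prove a horizon-independent value function estimate, exponential stability, robustness and near-optimality (Proposition 4.1, Theorem 4.3). Theorem 4.4 treats two cases of unrestricted controls.

Storing all input responses on $N$ intervals gives an exact model of order $1+qN$. Our order is independent of $N$, and the model is built once for all windows.

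### 1.3. Outline

Section 2 introduces the FOM and proves the negative result. Section 3 constructs the ROM and determines its dimension. Section 4 analyzes the closed loop, and Section 5 treats convection–diffusion–reaction equations.

### 1.4. Notation and preliminaries

Let $V\hookrightarrow H\hookrightarrow V'$ be a Gelfand triple of real, separable, infinite-dimensional Hilbert spaces with compact embedding. Choose an orthonormal basis $(e_j)$ of $H$ with
$$\langle e_j,v\rangle_V=\mu_j\langle e_j,v\rangle_H\quad(v\in V),\qquad 0<\mu_1\le\mu_2\le\dots\to\infty .$$
Unmarked norms are those of $H$, of $\mathbb R^n$, or of $L^2$ for controls. Singular values are written $\sigma_1(M)\ge\sigma_2(M)\ge\dots$, and operator families are weakly measurable. We fix a sampling time $\delta>0$ and set $t_k=k\delta$ and $I_k=(t_k,t_{k+1})$.

## 2. The full-order model and the limits of Galerkin reduction

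Consider
$$\partial_ty+A(t)y=B(t)u,\qquad y(0)=y_0\ne0,\tag{2.1}$$
with the cost
$$J_\infty(u;y_0)=\int_0^\infty\ell(y,u)\,dt,\qquad \ell(y,u)=\tfrac12|y|^2+\tfrac\lambda2|u|^2+g(u).$$

**Assumption 2.1.** We have $A\in L^\infty(0,\infty;\mathcal L(V,V'))$ and $B\in L^\infty(0,\infty;\mathcal L(\mathbb R^m,V'))$. There are $\eta_V>0$ and $\eta_H\ge0$ with
$$\langle A(t)v,v\rangle\ge\eta_V|v|_V^2-\eta_H|v|^2\qquad(v\in V).$$
Moreover, $\lambda>0$, and $g:\mathbb R^m\to[0,\infty]$ is convex and lower semicontinuous with $g(0)=0$.

The control on $I_k$ is taken from a subspace $\mathscr U_k\subset L^2(I_k;\mathbb R^m)$ of dimension at most $q$. Sample-and-hold controls, which are constant on $I_k$, have $q=m$. The states $y_k=y(t_k)$ satisfy
$$y_{k+1}=\Phi_ky_k+\Gamma_ku_k$$
with bounded linear operators $\Phi_k,\Gamma_k$.

Let $\ell_k(y,u)$ be the cost on $I_k$ of the solution with initial value $y$ at $t_k$ and control $u$. Define
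$$V_N(k,y)=\min\Big\{\sum_{j=k}^{k+N-1}\ell_j(y_j,u_j)\ \Big|\ y_k=y,\ u_j\in\mathscr U_j\Big\},\qquad V_0=0 .$$
Let $V_\infty(y_0)\ge V_N(0,y_0)$ be the infimum of $J_\infty$ over such controls. A star, as in $V_N^*$, indicates that all $L^2$ controls are admitted.

**Assumption 2.2.** There is $\gamma>0$ such that $V_N(k,y)\le\gamma|y|^2$ for all $N$, $k$ and $y$.

This is the stabilizability assumption of [1] for the admitted controls. We call $\eta_V,\eta_H,|B|_{L^\infty},\lambda,\delta,\gamma$ the *structural constants*. Unless stated otherwise, $C$ depends only on these.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2 there are structural $C_0>0$ and $\rho\in(0,1)$ such that*
$$|\Phi_ky+\Gamma_ku|^2+|u|^2\le C_0\ell_k(y,u),\qquad \sqrt{\ell_k(y,u)}\le\sqrt{\ell_k(z,u)}+C|y-z|,\tag{2.2}$$
$$|V_N(k,y)-V_N(k,z)|\le4\gamma\max\{|y|,|z|\}\,|y-z|,\tag{2.3}$$
$$V_{N+1}(k,y)\le V_N(k,y)+C\rho^N|y|^2.\tag{2.4}$$
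*Optimal trajectories for $V_N(k,y)$ satisfy $|y_j|,|u_j|\le C\rho^{(j-k)/2}|y|$. The same statements hold for unrestricted controls if $V_N^*(k,y)\le\gamma|y|^2$.*

*Proof.* Testing (2.1) with $(t-t_k)y/\delta$ gives
$$|y(t_{k+1})|^2\le(\delta^{-1}+2\eta_H)|y|^2_{L^2(I_k;H)}+\frac{|B|_{L^\infty}^2}{2\eta_V}|u|^2 .$$
This is the final-time observability estimate of [1, Section 2], and it yields the first part of (2.2). The second part follows from the triangle inequality and the energy estimate $\sup_{I_k}|y(t)|\le C(|y(t_k)|+|u|)$.

For (2.3), let $y\ne z$, $R=\max\{|y|,|z|\}$ and $w=y+R(y-z)/|y-z|$. Then $|w|\le2R$ and $y=(1-\theta)z+\theta w$ with $0\le\theta\le|y-z|/R$. Since $V_N(k,\cdot)$ is convex and nonnegative, $V_N(k,y)-V_N(k,z)\le\theta V_N(k,w)\le4\gamma R|y-z|$.

The remaining argument is standard; cf. [8]. Let $T_j$ be the cost of an optimal trajectory from step $j$ onward. Then
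$$T_j\le\gamma|y_j|^2\le\gamma C_0(T_{j-1}-T_j),$$
so $T_j\le\rho T_{j-1}$ with $\rho=\gamma C_0/(1+\gamma C_0)$. With (2.2), this gives the decay. One further step costs at most $\gamma|y_{k+N}|^2$, which gives (2.4). ∎

The next lemma is classical [18, Chapter V].

**Lemma 2.4.** *Under Assumption 2.1,*
$$\prod_{j=1}^s\sigma_j(\Phi_k)\le\exp\Big(-\delta\sum_{j=1}^s(\eta_V\mu_j-\eta_H)\Big)\qquad\text{for all }k,s .$$

*Proof.* Take $s$ uncontrolled solutions that are orthonormal at $t_k$, and let $D(t)$ be their Gram determinant. While $D>0$, Liouville's formula gives $D'=-2D\sum_i\langle A\varphi_i,\varphi_i\rangle$ almost everywhere, where $(\varphi_i(t))$ is an $H$-orthonormal basis of their span. Ky Fan's principle gives $\sum_i|\varphi_i|_V^2\ge\mu_1+\dots+\mu_s$. If $D$ reaches zero, it stays zero by uniqueness. Now integrate, and use that the product in question is the supremum of $D(t_{k+1})^{1/2}$ over the initial data. ∎

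### 2.1. Time-independent Galerkin spaces

By *Galerkin RHC* we mean the scheme underlying [1]. At $t_k$ one chooses a subspace $W_k\subset V$ and minimizes the cost on $(t_k,t_k+T)$ for the Galerkin projection of (2.1), started from the $H$-projection of $y(t_k)$. The minimizer is applied to (2.1) on $I_k$. The choice of $W_k$ may depend on the state and on all coefficients.

**Theorem 2.5 (No uniform dimension).** *Let $\delta>0$, $\eta_H=2\pi^2+1$, $c^+=8(\eta_H+1)$ and $g=0$. There are $\lambda,\gamma>0$ such that for every $r$ there is a coefficient $c(t,x)\in\{1,c^+\}$, $\delta$-periodic in $t$, for which*
$$\partial_ty-\partial_x(c\,\partial_xy)-\eta_Hy=u(t),\qquad y(t,0)=y(t,1)=0,$$
*has the following properties.*

1. *From every initial time and state $y$, some sample-and-hold control has infinite-horizon cost at most $\gamma|y|^2$.*
2. *For every $T\ge\delta$ and all spaces with $\dim W_k\le r$, Galerkin RHC from $y_0=\sqrt2\sin\pi x$ satisfies $|y(t_k)|\ge e^{t_k/2}$. This holds with sample-and-hold or unrestricted controls.*

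*Proof.* Here $H=L^2(0,1)$, $V=H_0^1(0,1)$ and $|v|_V=|v'|$. Let $\chi_j(x)=\operatorname{sign}\sin(2^j\pi x)$. Put $c_j=c^+$ where $\chi_j=1$, and $c_j=1$ elsewhere.

*Every small Galerkin model is stable.* Let $\dim W\le r$ and $\theta=(c^+)^{-1/2}$. The $V$-unit sphere of $W$ has a $\theta$-net with at most $(1+2/\theta)^r$ points. The $\chi_j$ are orthonormal, so by Bessel's inequality each net point $v$ has at most $c^+$ indices with $\big|\int\chi_j|v'|\big|>\theta$. Hence, apart from at most $b_r=c^+(1+2/\theta)^r$ indices $j$,
$$\Big|\int\chi_j|v'|\Big|\le2\theta|v|_V\qquad\text{for all }v\in W.$$
For the nonexceptional indices and $v\in W$,
$$|v|\le\tfrac12\int|v'|\le\int_{\{\chi_j=1\}}|v'|+\theta|v|_V\le2\theta\Big(\int c_j|v'|^2\Big)^{1/2}.$$

Fix an integer $M\ge2b_r$. In each period let $c$ run through $c_{J+1},\dots,c_{J+M}$, each for time $\delta/M$, with $J$ to be chosen. For at least half of the period the diffusion form on $W$ is at least $c^+|v|^2/4$. Since $\eta_H-c^+/8=-1$, the uncontrolled Galerkin solution is bounded by $e^{(\eta_H+1)\delta}e^{-(t-t_k)}|y(t_k)|$. Comparison with $u=0$ shows that the reduced optimal control satisfies
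$$|u|\le e^{(\eta_H+1)\delta}\lambda^{-1/2}|y(t_k)|.\tag{2.5}$$

*The FOM is unstable but stabilizable.* With $a_j(x)=\int_0^x c_j^{-1}$, the Dirichlet Green function of $-\partial_xc_j\partial_x$ is $a_j(x)(a_j(1)-a_j(\xi))/a_j(1)$ for $x\le\xi$. As $j\to\infty$ it converges uniformly to that of $-\bar c\,\partial_x^2$, where $\bar c=2c^+/(c^++1)\in(1,2)$. Thus the inverses converge in norm, and by functional calculus so do the semigroups at positive times. As $J\to\infty$, therefore,
$$\Phi_k\to\bar\Phi=e^{\delta(\bar c\,\partial_x^2+\eta_H)}\ \text{ in }\mathcal L(H),\qquad \Gamma_k1\to\bar\Gamma1\ \text{ in }H,$$
where $\bar\Gamma$ is the input operator of the limit equation.

The operator $\bar\Phi$ multiplies $e_1=y_0$ by at least $e^\delta$ and is a strict contraction on $e_1^\perp$. Also $\langle\bar\Gamma1,e_1\rangle\ne0$. With the feedback $u=-\langle\bar\Phi y,e_1\rangle/\langle\bar\Gamma1,e_1\rangle$, the limit system maps $H$ into $e_1^\perp$ and acts as $\bar\Phi$ there. It is therefore exponentially stable, and remains so with uniform constants under small perturbations in norm. Using $u=0$ until the first sampling time gives assertion 1 for large $J$, with $\gamma$ depending only on $\delta$ and $\lambda$.

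Finally, fix $\alpha>0$ with $1+2\alpha\le e^{\delta/2}\le e^\delta-2\alpha$. Since $\|\Gamma_k\|\le\sqrt\delta\,e^{\eta_H\delta}$, by (2.5) we can choose $\lambda$ independently of $r$, and then $J$, so that Galerkin RHC satisfies $|y_{k+1}-\bar\Phi y_k|\le\alpha|y_k|$. The cone $|y-\langle y,e_1\rangle e_1|\le\langle y,e_1\rangle$ is then invariant, and in it $\langle y_{k+1},e_1\rangle\ge e^{\delta/2}\langle y_k,e_1\rangle$. This proves assertion 2. ∎

## 3. Reduced-order modeling with moving spaces

This section uses only Assumption 2.1. Fix $\varepsilon\in(0,1)$ and put $L=\log(1/\varepsilon)$.

**Algorithm 1 (Propagation of the spaces).** Set $r_0=1$ and $Z_0x=xy_0/|y_0|$. For $k=0,1,\dots$:

1. Form $M_k:\mathbb R^{r_k}\times\mathscr U_k\to H$ by $M_k(x,u)=2\Phi_kZ_kx+\Gamma_ku$.
2. Compute its singular values $\sigma_j$ and left singular vectors $v_j$.
3. Set $r_{k+1}=\#\{j:\sigma_j>\varepsilon\}$ and $Z_{k+1}x=\sum_{j\le r_{k+1}}\min\{\sigma_j,1\}\,x_jv_j$.

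Let $X_k$ be the range of $Z_k$, and $\Pi_k$ the orthogonal projection onto it. The ROM and its *defects* are
$$z_{k+1}=\Pi_{k+1}(\Phi_kz_k+\Gamma_ku_k),\qquad d_k=\Phi_kz_k+\Gamma_ku_k-z_{k+1},\qquad z_k\in X_k.\tag{3.1}$$
Its stage cost is $\ell_k(z_k,u_k)$.

Step $k$ needs at most $r_k+q$ independent forward solves on $I_k$. These give the matrices of (3.1), and their Gram matrix in $L^2(I_k;H)$ gives the state cost. The spaces do not depend on $\lambda$, $g$ or the horizon.

### 3.1. A defect estimate uniform in time

Define the computable norm
$$\|y\|_k^2=|Z_k^{-1}\Pi_ky|^2+\varepsilon^{-2}|y-\Pi_ky|^2 .$$
The singular values of $Z_k$ lie in $(\varepsilon,1]$. Hence
$$|y|\le\|y\|_k\le\varepsilon^{-1}|y|,\qquad |y-\Pi_ky|\le\varepsilon\|y\|_k,\qquad\|y_0\|_0=|y_0|.\tag{3.2}$$

**Lemma 3.1 (Relative defect).** *Every trajectory of (3.1) satisfies, for all $K>k$,*
$$\frac34\sum_{j=k}^K\|z_j\|_j^2+\varepsilon^{-2}\sum_{j=k}^{K-1}|d_j|^2\le\|z_k\|_k^2+\sum_{j=k}^{K-1}\big(|u_j|^2+|z_{j+1}|^2\big).\tag{3.3}$$

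*Proof.* In the singular vectors of $M_j$, write
$$z_{j+1}+d_j=M_j\big(\tfrac12Z_j^{-1}z_j,u_j\big)=\sum_i\sigma_ic_iv_i,\qquad\sum_ic_i^2\le\tfrac14\|z_j\|_j^2+|u_j|^2 .$$
An index with $\sigma_i\le1$ contributes at most $c_i^2$ to $\|z_{j+1}+d_j\|_{j+1}^2$. The indices with $\sigma_i>1$ together contribute at most $|z_{j+1}|^2$. Thus
$$\|z_{j+1}\|_{j+1}^2+\varepsilon^{-2}|d_j|^2\le\tfrac14\|z_j\|_j^2+|u_j|^2+|z_{j+1}|^2,$$
and summation gives (3.3). ∎

### 3.2. The dimension of the ROM

Set
$$\Lambda_s=\delta\sum_{j=1}^s(\eta_V\mu_j-\eta_H)-s\log2 .$$
For the asymptotic statements we use the Weyl condition
$$\mu_j=(c_*+o(1))j^\beta\qquad\text{with }c_*,\beta>0,\tag{W}$$
and the constants
$$\kappa_\beta=\frac{(\beta(2+\beta))^\beta}{(1+\beta)^{2+2\beta}},\qquad\kappa=\frac{\delta\eta_Vc_*}{q}\,\kappa_\beta .$$

**Theorem 3.2 (Dimension law).** *Let Assumption 2.1 hold and $\dim\mathscr U_k\le q$. For every $s$ with $\Lambda_s>0$,*
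$$\sup_kr_k\le s+q\Big(1+\frac{sL}{\Lambda_s}\Big).\tag{3.4}$$
*In particular, $\sup_kr_k=o(L)$ as $\varepsilon\to0$ with $q$ and $\delta$ fixed. If (W) holds, then*
$$\sup_kr_k\le(1+o(1))\,(L/\kappa)^{1/(1+\beta)}.\tag{3.5}$$
*These bounds depend only on $(\mu_j)$, $\eta_V$, $\eta_H$, $\delta$ and $q$.*

*Proof.* We use the Gel'fand–Naimark inequality [3, Theorem III.4.5]: for $n\times n$ matrices $F,G$ and $J\subset\{1,\dots,n\}$,
$$\prod_{j\in J}\sigma_j(FG)\le\prod_{j=1}^{|J|}\sigma_j(F)\prod_{j\in J}\sigma_j(G).$$
With it, we follow a block of consecutive singular values backward in time.

Suppose $r_k\ge r$, and let $1\le s\le r$ and $nq<r$. Since $r_0=1$ and $r_{j+1}\le r_j+q$, we have $k\ge n$ and $r_{k-i}\ge r-iq$. For $0\le i\le n$ define
$$J_i=\{j\ge1: r-iq-s<j\le r-iq\},\qquad P_i=\prod_{j\in J_i}\sigma_j(Z_{k-i}).$$
Then $|J_i|=\min\{s,r-iq\}$, $P_0\ge\varepsilon^s$ and $P_n\le1$.

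The operator $\Gamma_{k-i}$ has rank at most $q$ on $\mathscr U_{k-i}$. So for $j>q$,
$$\sigma_j(Z_{k-i+1})\le\sigma_j(M_{k-i})\le\sigma_{j-q}(2\Phi_{k-i}Z_{k-i}).$$
For $j\le q$ we use $\sigma_j(Z_{k-i+1})\le1$. The Gel'fand–Naimark inequality, applied to the restriction of $2\Phi_{k-i}$ to $X_{k-i}$, and Lemma 2.4 give
$$P_{i-1}\le\prod_{j\in J_i}\sigma_j(2\Phi_{k-i}Z_{k-i})\le e^{-\Lambda_{|J_i|}}P_i .$$
Multiplying these inequalities yields
$$sL\ge\sum_{i=1}^n\Lambda_{\min\{s,\,r-iq\}}.\tag{3.6}$$

With $n=\lfloor sL/\Lambda_s\rfloor+1$ and $r=s+nq$, inequality (3.6) is false. Hence $r_k<s+nq$, which proves (3.4). Since $\Lambda_s/s\to\infty$, it follows that $\sup_kr_k=o(L)$.

Under (W), we have $\Lambda_j=\delta\eta_Vc_*j^{1+\beta}/(1+\beta)+o(r^{1+\beta})$ uniformly for $j\le r$. Take $s=\lceil\theta r\rceil$ with $\theta\in(0,1]$, and $n=\lfloor(r-1)/q\rfloor$. The right side of (3.6) is then a Riemann sum, and as $r\to\infty$,
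$$L\ge\frac{\delta\eta_Vc_*}{q}\,(h(\theta)+o(1))\,r^{1+\beta},$$
where
$$h(\theta)=\frac1{(1+\beta)\theta}\int_0^1\min\{\theta,x\}^{1+\beta}dx=\frac{\theta^\beta}{1+\beta}-\frac{\theta^{1+\beta}}{2+\beta}.\tag{3.7}$$
The maximum of $h$ is attained at $\theta=\beta(2+\beta)/(1+\beta)^2$ and equals $\kappa_\beta$. This proves (3.5). ∎

### 3.3. Optimality of the constant

Suppose $\eta_H=0$, so that $\|\Phi_k\|\le e^{-\delta\eta_V\mu_1}<1$. The ROM trajectory from $y_0$ is then bounded in $\ell^2$ by a multiple of $|y_0|+|u|$, and the error $y_k-z_k$ is driven by the defects. Under (W), Lemma 3.1 and Theorem 3.2 therefore give models of order at most $r$ with
$$\sup_k|y_k-z_k|\le\exp\big(-(\kappa-o(1))r^{1+\beta}\big)\,(|y_0|+|u|).\tag{3.8}$$
The next theorem shows that $\kappa$ cannot be increased.

**Theorem 3.3 (Sharpness).** *Assume (W), and take sample-and-hold controls with $q=m$. For every $\eta_V>0$ and $\kappa'>\kappa$ there is a pair $(A,B)$ satisfying Assumption 2.1 with $\eta_H=0$ and $|B(t)|_{\mathcal L(\mathbb R^m,H)}\le1$ that has the following property. For every large $r$ there is $K$ such that*
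$$\sup_{|u|=1}\big|y(t_K;u)-\mathcal D(\mathcal E(u))\big|\ge\exp(-\kappa'r^{1+\beta})$$
*for all continuous maps $\mathcal E:\mathscr U_0\times\dots\times\mathscr U_{K-1}\to\mathbb R^r$ and all maps $\mathcal D:\mathbb R^r\to H$.*

*Proof.* We store each input in its own eigendirection, and permute these directions so that no input is damped much more than the others.

*Step 1: channels and slots.* Consider a block of $n$ sampling intervals, and let $R=nq$. The $i$th control component on the $l$th interval is called *channel* $(l-1)q+i$. Put $j_0=\lceil\vartheta R\rceil$ with $\vartheta>0$. For $1\le i\le R$, *slot* $i$ is the direction $e_{j_0+i}$, with damping rate $a_i=\eta_V\mu_{j_0+i}$. Given $\alpha>0$, fix $\vartheta$ so small that, for large $n$,
$$a_i\le\eta_Vc_*\big((i-1)^\beta+\alpha R^\beta\big).\tag{3.9}$$

A *schedule* consists of permutations $\pi_l$ of $\{1,\dots,(l-1)q\}$ for $l\le n$. They assign the earlier channels to slots during interval $l$. The *load* of channel $p$ is
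$$\omega_p=\sum_{l:\ p\le(l-1)q}a_{\pi_l(p)} .$$

*Step 2: a balanced schedule.* Set $F(s)=a_1+\dots+a_s$ and
$$E=\max_{1\le s\le R}\frac1s\sum_{l=1}^nF(\min\{s,(l-1)q\}).$$
By (3.9), comparison of sums with integrals, and (3.7),
$$E\le\frac{\eta_Vc_*}{q}(\kappa_\beta+\alpha)R^{1+\beta}.\tag{3.10}$$

We use priority rules, as in scheduling theory [5]. Given a probability vector $(w_p)$, fill the slots at each step in order of decreasing $w_p$. The stored members of $S_t=\{p:w_p>t\}$ then always occupy the first slots, so their total load is at most $|S_t|E$. Integration over $t>0$ gives $\sum_pw_p\omega_p\le E$.

By the minimax theorem for finite games, there is a random schedule with $\mathbb E\,\omega_p\le E$ for every $p$. We may take the $\pi_l$ independent, since these expectations depend only on their marginals. Each load is then a sum of at most $n$ independent terms in $[0,a_R]$. By Hoeffding's inequality, it exceeds $E+a_R\sqrt{n\log R}$ with probability at most $R^{-2}$. Hence some schedule satisfies
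$$\max_p\omega_p\le E+o(R^{1+\beta}).\tag{3.11}$$

*Step 3: realization.* Let $A_0$ be given by $\langle A_0v,w\rangle=\eta_V\langle v,w\rangle_V$. Let $Y$ be the span of the slots and $\tau=1/a_R$, which is less than $\delta/2$ for large $n$.

For the first $\tau$ time units of interval $l$, put $B=0$, $A=a_RI+S_l$ on $Y$, and $A=A_0$ on $Y^\perp$. Here $S_l$ is skew-symmetric with $\|S_l\|\le\pi/\tau$, and $e^{-\tau S_l}$ is a signed permutation moving each earlier channel $p$ to slot $\pi_l(p)$. Such an $S_l$ exists because the signs can be chosen to give determinant one. For the rest of the interval, put
$$A=A_0,\qquad Bv=\sum_{i=1}^qv_i\,e_{j_0+(l-1)q+i}.$$
Then $\langle Av,v\rangle\ge\eta_V|v|_V^2$. Moreover,
$$|A|_{\mathcal L(V,V')}\le(1+\pi)\eta_V\,\mu_{j_0+R}/\mu_{j_0+1},$$
which is bounded in $n$. Concatenating the blocks for all large $n$ defines one admissible pair $(A,B)$.

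A unit input in channel $p$ creates an amplitude of at least $c/a_R$, with $c>0$ independent of $n$. Each later interval $l$ multiplies its modulus by at least $e^{-1-\delta a_{\pi_l(p)}}$. Different channels end in different slots. So the map from the inputs in the block to the state at its end has smallest singular value at least
$$\frac c{a_R}\exp\big(-n-\delta\max_p\omega_p\big).$$

Given $r$, use the block with $n=\lfloor r/q\rfloor+1$, so that $r<R\le r+q$, and let $t_K$ be its end. By (3.10) and (3.11), the last expression is at least $\exp(-\kappa'r^{1+\beta})$ if $\alpha$ was chosen small and $r$ is large. As in [6], the Borsuk–Ulam theorem gives a unit input $u$ supported in this block with $\mathcal E(u)=\mathcal E(-u)$. One of $\pm u$ has the asserted error. ∎

## 4. Suboptimality of the reduced RHC scheme

For $z\in X_k$, let $V_N^r(k,z)$ be the minimum of $\sum_{j=k}^{k+N-1}\ell_j(z_j,u_j)$ subject to (3.1), $z_k=z$ and $u_j\in\mathscr U_j$.

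**Algorithm 2 (Reduced RHC).** For $k=0,1,\dots$:

1. Continue Algorithm 1 through step $k+N-1$.
2. Measure $\Pi_ky(t_k)$ and solve the problem defining $V_N^r(k,\Pi_ky(t_k))$.
3. Apply the first control $u_k$ to (2.1) on $I_k$.

After initialization, each iteration requires one step of Algorithm 1. No full-order adjoint equation or optimization problem is solved.

**Proposition 4.1 (Value function estimate).** *Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon$ be below a structural threshold. For all $k$, $N\ge1$ and $y\in H$,*
$$|V_N^r(k,\Pi_ky)-V_N(k,y)|\le C\varepsilon\|y\|_k|y|.$$
*The first reduced optimal control $u$ satisfies $|u|\le C|y|$ and*
$$\ell_k(y,u)+V_{N-1}(k+1,\Phi_ky+\Gamma_ku)\le V_N(k,y)+C\varepsilon\|y\|_k|y|.\tag{4.1}$$

*Proof.* Put $z=\Pi_ky$. Consider a ROM trajectory from $z$ with finite cost $J$ over $N$ steps. Write $z_j^+=\Phi_jz_j+\Gamma_ju_j$ and $\mathcal V_j=V_{k+N-j}(j,\cdot)$. By dynamic programming,
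$$\Delta_j:=\ell_j(z_j,u_j)+\mathcal V_{j+1}(z_j^+)-\mathcal V_j(z_j)\ge0 .$$
Telescoping gives
$$J-V_N(k,z)-\sum_j\Delta_j=\sum_j\big(\mathcal V_{j+1}(z_{j+1})-\mathcal V_{j+1}(z_j^+)\big).$$
Since $|z_{j+1}|\le|z_j^+|$, estimates (2.2), (2.3) and (3.3) yield
$$\Big|J-V_N(k,z)-\sum_j\Delta_j\Big|\le4\gamma\sum_j|z_j^+||d_j|\le C\varepsilon\sqrt J\big(\|z\|_k+\sqrt J\big).\tag{4.2}$$

First choose the $u_j$ successively so that $\Delta_j=0$. For small $\varepsilon$, (4.2) and $\varepsilon\|z\|_k\le|z|$ imply $J\le C|z|^2$. Consequently,
$$V_N^r(k,z)\le C|z|^2,\qquad V_N^r(k,z)\le V_N(k,z)+C\varepsilon\|z\|_k|z|.$$
Next apply (4.2) to the reduced optimal trajectory. This gives
$$0\le\sum_j\Delta_j\le V_N^r(k,z)-V_N(k,z)+C\varepsilon\|z\|_k|z|\le C\varepsilon\|z\|_k|z| .$$
All assertions follow with $z$ in place of $y$, where (4.1) is the bound on $\Delta_k$. By (2.2) and (2.3), replacing $z$ by $y$ changes each FOM term by at most $C|y||y-z|\le C\varepsilon\|y\|_k|y|$. ∎

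To use (4.1) in closed loop, we must show that the true state stays close to the reduced spaces, although the FOM may amplify the discarded components. Stabilizability provides this: whatever grows can be cancelled by controls, and the ROM represents the responses to all controls.

**Lemma 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon$ be below a structural threshold. If $y_{j+1}=\Phi_jy_j+\Gamma_ju_j+w_j$ with $u_j\in\mathscr U_j$ and $w_j\in H$, then*
$$\sum_{j=k}^K\|y_j\|_j^2\le C\Big(\|y_k\|_k^2+\sum_{j=k}^{K-1}\ell_j(y_j,u_j)+\varepsilon^{-2}\sum_{j=k}^{K-1}|w_j|^2\Big).$$

*Proof.* We construct a splitting $y_j=z_j+f_j$ recursively, starting with $z_k=\Pi_ky_k$ and $f_k=y_k-z_k$. The sequence $(z_j)$ solves (3.1) with controls $u_j-v_j$ and defects $d_j$, while
$$f_{j+1}=\Phi_jf_j+\Gamma_jv_j+d_j+w_j .$$
To define $v_j$, start a FOM optimal trajectory from $f_k$ at time $k$, and one from each jump $d_{i-1}+w_{i-1}$ at time $i$, all ending at time $K$. Let $(f_j,v_j)$ be the sum of the state–control pairs started at times $i\le j$. This uses only defects already constructed.

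Put $D=\sum_j|d_j|^2$, $\omega^2=\sum_j|w_j|^2$ and $J=\sum_j\ell_j(y_j,u_j)$. The decay in Lemma 2.3, Young's convolution inequality and (3.2) give
$$\sum_j(|f_j|^2+|v_j|^2)\le C(\varepsilon^2\|y_k\|_k^2+D+\omega^2).\tag{4.3}$$
Insert $z_{j+1}=y_{j+1}-f_{j+1}$ on the right of (3.3), and use (2.2) and (4.3). This yields
$$\sum_j\|z_j\|_j^2+\varepsilon^{-2}D\le C(\|y_k\|_k^2+J+\omega^2+D).$$
For small $\varepsilon$ the last term is absorbed on the left. The claim now follows from $\|f_j\|_j\le|f_j|/\varepsilon$ and (4.3). ∎

**Theorem 4.3 (Suboptimality and stability).** *Under Assumptions 2.1 and 2.2 there are $\varepsilon_0,N_0,\zeta,C>0$, depending only on the structural constants, such that for $\varepsilon\le\varepsilon_0$ and $N\ge N_0$, Algorithm 2 satisfies*
$$J_\infty(u_{rh};y_0)\le V_N(0,y_0)+C(\varepsilon+\rho^N)|y_0|^2\le V_\infty(y_0)+C(\varepsilon+\rho^N)|y_0|^2,\tag{4.4}$$
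$$|y_{rh}(t)|\le Ce^{-\zeta t}|y_0|.\tag{4.5}$$
*If the same feedback is started at any $t_k$ from any $y_k\in H$, with disturbances $w_j$ as in Lemma 4.2, then*
$$\sum_{j=k}^K|y_j|^2\le C\Big(|y_k|^2+\sum_{j=k}^{K-1}|w_j|^2\Big)\qquad\text{for all }K>k.\tag{4.6}$$

*Proof.* Abbreviate $\ell_j=\ell_j(y_j,u_j)$. By (4.1) and Lemma 2.3,
$$\ell_j+V_N(j+1,y_{j+1})\le V_N(j,y_j)+C\varepsilon\|y_j\|_j|y_j|+C\rho^N\ell_j+C\big(\sqrt{\ell_j}+|w_j|\big)|w_j|.$$
Define $J$ and $\omega$ as in the last proof. By (2.2),
$$\sum_{j=k}^K|y_j|^2\le C(|y_k|^2+J+\omega^2).\tag{4.7}$$
Summation over $k\le j<K$, the Cauchy–Schwarz inequality and Lemma 4.2 give
$$J\le V_N(k,y_k)+C\rho^NJ+C\big(\varepsilon\|y_k\|_k+\varepsilon\sqrt J+\omega\big)\big(|y_k|+\sqrt J+\omega\big).\tag{4.8}$$
Since $\varepsilon\|y_k\|_k\le|y_k|$, we obtain $J\le C(|y_k|^2+\omega^2)$ for small $\varepsilon$ and large $N$. With (4.7), this proves (4.6).

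For $k=0$ and $\omega=0$, insert this bound and $\|y_0\|_0=|y_0|$ into (4.8), and let $K\to\infty$. This gives (4.4).

Finally, without disturbances, (4.6) shows that $S_k=\sum_{j\ge k}|y_j|^2$ satisfies $S_k\le C(S_k-S_{k+1})$. So $S_k$ decays geometrically. The energy estimate and $|u_k|\le C|y_k|$ give (4.5). ∎

By absorption in (4.6), geometric decay persists under any model error with $|w_j|\le\alpha|y_j|$, where $\alpha>0$ is independent of $\varepsilon$ and $N$.

### 4.1. Unrestricted controls

We now compare with the optimum over all $L^2$ controls, which is the benchmark in [1].

**Theorem 4.4.** *Let Assumption 2.1 hold, and suppose $V_N^*(k,y)\le\gamma|y|^2$ for all $N,k,y$. In each case below, and for every small $\varepsilon$, there are spaces $\mathscr U_k$ for which Algorithm 2 with $N\ge N_0$ satisfies (4.5), (4.6) and*
$$J_\infty(u_{rh};y_0)\le V_\infty^*(y_0)+C(\varepsilon+\rho^N)|y_0|^2 .$$
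*The constants $C,N_0,\zeta$ and $\rho<1$ are independent of $\varepsilon$, $N$ and $y_0$.*

*(a) Let $B$ be independent of time. Then $\mathscr U_k$ can consist of piecewise constant controls, and $\sup_kr_k$ is bounded in terms of $\varepsilon$, $B$, $|A|_{L^\infty}$, $(\mu_j)$ and the structural constants.*

*(b) Let $g=0$ and $B\in L^\infty(0,\infty;\mathcal L(\mathbb R^m,H))$, and let (W) hold. Then $\dim\mathscr U_k$ and $r_k$ are $O(L^{1/\beta})$, uniformly in $k$. Each $\mathscr U_k$ is determined by full-order linear-quadratic problems on at most three adjacent sampling intervals. Here the constants also depend on the $\mathcal L(\mathbb R^m,H)$-bound of $B$.*

*Proof.* The constants of Theorem 4.3 do not depend on $q$. It therefore suffices to verify Assumption 2.2 uniformly in $\varepsilon$, to prove $V_N(0,y_0)\le V_\infty^*(y_0)+C\varepsilon|y_0|^2$, and to apply (3.4).

*(a)* Let $Q$ average over $p$ equal subintervals of $I_k$. We claim that the solution $w$ with $w(t_k)=0$ and input $u-Qu$ satisfies
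$$|w(t_{k+1})|+|w|_{L^2(I_k;H)}\le\varepsilon|u|\tag{4.9}$$
for large $p$, uniformly in $k$. By duality, we must make $|(I-Q)B'\psi|$ small for adjoint solutions $\psi$ bounded in $L^2(I_k;V)\cap H^1(I_k;V')$. For any $\tilde B\in\mathcal L(\mathbb R^m,V)$,
$$|(I-Q)B'\psi|\le|B-\tilde B|_{\mathcal L(\mathbb R^m,V')}|\psi|_{L^2(V)}+\frac\delta p|\tilde B|_{\mathcal L(\mathbb R^m,V)}|\partial_t\psi|_{L^2(V')}.$$
Choosing first $\tilde B$, by density, and then $p$ proves (4.9).

At each step, let $u$ be the first piece of the unrestricted optimal control from the current state $y$ for the remaining horizon, and apply $Qu$. By Jensen's inequality, averaging does not increase the control cost. So (4.9) and (2.2) give $\ell_k(y,Qu)\le(1+C\varepsilon)\ell_k(y,u)$. By (2.2), (2.3) and (4.9), the unrestricted cost-to-go decreases by at least $(1-C\varepsilon)\ell_k(y,u)$. Summation gives $V_N\le(1+C\varepsilon)V_N^*$.

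*(b)* We use local transfer operators, in analogy with the optimal local spaces of [16]. For $k\ge1$ and $y,\xi\in H$, minimize
$$\int_{t_{k-1}}^{t_{k+2}}\ell\,dt+\langle\xi,y(t_{k+2})\rangle\qquad\text{with }y(t_{k-1})=y .$$
Let $\mathcal T_k(y,\xi)$ be the optimal control on $I_k$. Define $\mathcal T_k^0$ in the same way, with the constraint $u=0$ on $I_{k-1}$. Define $\mathcal T_0$ on the window $(t_0,t_2)$, with $y\in\operatorname{span}\{y_0\}$. All these maps are linear.

For $\xi=0$, the unconstrained optimal control is a Riccati feedback $u=-\lambda^{-1}B'P(t)y$, with $P(t)$ uniformly bounded on $H$ [12, Chapter III]. Lemma 2.4 applies to $A+\lambda^{-1}BB'P$ with a larger $\eta_H$. Hence every open- or closed-loop propagator $\Psi$ over one interval has $\sigma_s(\Psi)\le Ce^{-cs^\beta}$, where $c>0$ depends on $\delta$, $\eta_V$ and $(\mu_j)$.

Now $\mathcal T_k(y,0)$ is a uniformly bounded linear function of the state at $t_k$, which is $\Psi y$ for such a propagator. To treat $\xi$, minimize first over the control on $I_{k+1}$, for a given state $x$ at $t_{k+1}$. Completing the square gives $V_1^*(k+1,x)+\langle\xi,\tilde\Psi x\rangle$ plus a term independent of $x$, where $\tilde\Psi$ is the closed-loop propagator on $I_{k+1}$. So $\mathcal T_k(0,\xi)$ is a uniformly bounded linear function of $\tilde\Psi^*\xi$. The same reasoning applies to $\mathcal T_k^0$, and to $\mathcal T_0$, whose dependence on $y$ has rank one.

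Each of these operators is therefore within $Ce^{-cs^\beta}$ of rank $2s$. Choose $s=O(L^{1/\beta})$ so that this distance is at most $\varepsilon$ and $\Lambda_s\ge sL$. Let $\mathscr U_k$ be spanned by the leading $2s$ left singular vectors of $\mathcal T_k$ and, for $k\ge1$, of $\mathcal T_k^0$. Then $q\le4s$, and (3.4) gives $r_k\le9s$.

It remains to estimate $V_N$. Unrestricted infinite-horizon optimal trajectories exist by weak compactness, and they decay geometrically as in Lemma 2.3. Their value functions are quadratic forms bounded by $\gamma|y|^2$. On any window, such a trajectory solves the local problem above, with $\xi$ equal to the gradient of the value function at its end state.

Given $(k,y)$, use zero control on $I_k$ and the unrestricted optimal control afterward. Its piece on $I_{k+1}$ is a value of $\mathcal T^0_{k+1}$, and the later pieces are values of $\mathcal T_j$, at geometrically decaying arguments. Project each piece onto $\mathscr U_j$, and restart from the original state at each sampling time. This creates jumps $w_j$ with $\sum_j|w_j|\le C\varepsilon|y|$, and changes the square root of the cost by at most $C\varepsilon|y|$.

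Let $G_N$ be the supremum of $V_n(j,x)^{1/2}$ over $j$, $n\le N$ and $|x|=1$. It is finite, by comparison with zero control. Remove each jump by superposing a restricted optimal trajectory. Since $g=0$, the square root of the cost is a norm on trajectories. Thus $G_N\le C+C\varepsilon G_N$, which gives Assumption 2.2 for small $\varepsilon$.

The same argument for the optimal trajectory from $(0,y_0)$, using $\mathcal T_0$ on $I_0$, gives $V_N(0,y_0)^{1/2}\le V_\infty^*(y_0)^{1/2}+C\varepsilon|y_0|$. ∎

Both parts apply, with constants independent of $r$, to the equations of Theorem 2.5.

## 5. Concrete example

On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, consider
$$\partial_ty-\nabla\cdot(c\nabla y)+b\cdot\nabla y+ay=\sum_{i=1}^mu_i(t)\mathbf 1_{R_i},\qquad y|_{\partial\Omega}=0 .$$
Let $a$, $b$, $\nabla\cdot b$ and $c$ be bounded measurable functions of $(t,x)$, with $c\ge\nu>0$. Take $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$ with the gradient norm. Assumption 2.1 holds with $\eta_V=\nu$ and $\eta_H=\|(\frac12\nabla\cdot b-a)_+\|_{L^\infty}$.

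Weyl's law gives (W) with $\beta=2/d$ and $c_*=4\pi^2(\omega_d|\Omega|)^{-2/d}$, where $\omega_d$ is the volume of the unit ball. Theorem 3.2 thus bounds the order by $(1+o(1))(L/\kappa)^{d/(d+2)}$. For $d=2$ we have $\kappa_1=3/16$, so
$$\sup_kr_k\le(1+o(1))\sqrt{\frac{4q|\Omega|}{3\pi\nu\delta}\log\frac1\varepsilon}\,.$$
This bound is unchanged if any bounded divergence-free field, however large, is added to $b$.

For $c=\nu$, the squared $\ell^1$ control cost and sufficiently many suitably placed actuators, [1, Section 5] verifies $V_N^*\le\gamma|y|^2$. Theorem 4.4(a) then applies.

## 6. Conclusion

With measurable coefficients, the dimension needed by Galerkin RHC cannot be bounded by the ellipticity and stabilizability constants. For finitely many control parameters per interval and Weyl exponent $\beta$, moving spaces attain the relative defect $\exp(-(\kappa-o(1))r^{1+\beta})$ uniformly in time. Under uniform stabilizability they give a robust, nearly optimal feedback.

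The sharpness of $\kappa$ is proved for trajectories of abstract parabolic systems. We do not claim it for the closed-loop cost or within the class of differential operators. The method also requires up to $r_k+q$ full-order forward solves on every new interval, and we have not tested its running time. Whether Theorem 4.4(b) extends to nonsmooth costs remains open.
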